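# WELL-CONDITIONED SMOOTHING OF BI-LIPSCHITZ EQUATIONS IN EVERY DIMENSION OTHER THAN FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract** Successive approximation methods need smooth approximations with nonsingular Jacobians. We prove that, for $n\ne4$, every $L$-bi-Lipschitz map of $R^n$ is a uniform limit of smooth diffeomorphisms whose Jacobians and inverse Jacobians are bounded in terms of $n$ and $L$ alone. The map also coincides, outside a set of arbitrarily small measure, with a $C^1$ diffeomorphism obeying the same bound. Hence it can be approximated by diffeomorphisms in $W^{1,p}$, $p<\infty$, together with its inverse. These results hold on every open set if $n\le3$, and for maps isotopic to a diffeomorphism if $n\ge5$. On $R^n$, $n\ne4$, suitable approximations make the method of Xu and Sun globally linearly convergent and, under a restriction on its parameters, superlinearly convergent for almost every right-hand side. The approximations and the bound come from an existence proof and are not explicit.

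**Key words** nonsmooth equation, successive approximation, bi-Lipschitz map, diffeomorphic approximation, global convergence.

## 1 Introduction

Let $F:R^n\to R^n$ and $y\in R^n$. We study the equation

$$F(x)=y \tag{1}$$

when $F$ is $L$-bi-Lipschitz, that is,

$$L^{-1}|x-z|\le|F(x)-F(z)|\le L|x-z|\quad\text{for all }x,z. \tag{2}$$

Then (1) has a unique solution, which is a Lipschitz function of $y$. This is the global form of strong regularity.

The method of Qi and Chen [1] splits $F=f_k+g_k$, with $f_k$ smooth and $g_k$ uniformly small. It takes a direction from the linear system

$$F(x_k)-y+f_k'(x_k)d=0$$

and performs a line search on $|f_k-y|^2$. Xu and Sun [2] replaced the computation of $\sup|g_k|$ by a test at the current point. Later smoothing methods obtain superlinear convergence from semismoothness and a consistency property of $f_k'$; see [3].

These methods solve only one linear system per step, but they all need $f_k'$ to be nonsingular. Convolution, which is suggested in [1,2], produces averages of Jacobians of $F$. Such averages can be singular even for a piecewise linear homeomorphism of the plane [4]. Thus a basic question is left open: does every well-conditioned nonsmooth equation have well-conditioned smooth approximations?

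If the derivatives are also required to converge, this question contains the bi-Lipschitz case of the Ball–Evans approximation problem [5]. Daneri and Pratelli [6] solved that case for $n=2$; see [7] for planar Sobolev homeomorphisms and [8] for piecewise affine maps in dimensions three and four. Uniform approximation without derivative bounds is classical [9–11]. Uniform approximation with bounded distortion was obtained for $n\le3$ by Väisälä [12] and Kiikka [13], using a finiteness idea of Carleson. Tukia and Väisälä [14] used that scheme in all dimensions, with Lipschitz rather than smooth approximations. Attie's work on bounded geometry [15] contains related rigidity results in high dimensions.

In this paper we answer the question for all $n\ne4$. Our main result is Theorem 1. It concerns a bi-Lipschitz map on an open set, assumed isotopic to a diffeomorphism if $n\ge5$. This assumption is necessary, and it is automatic on contractible sets. The theorem changes the map on a set of arbitrarily small measure into a $C^1$ diffeomorphism, with derivative bounds that depend only on $n$ and $L$. Sobolev approximation follows. To our knowledge these two conclusions are new for $n\ge3$. Part (i) of the theorem, on uniform approximation, overlaps with [12,13,15].

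We follow the cube-by-cube scheme of [12,14]. For $n\ge5$, a smoothing on some cubes need not extend to the next cube. We therefore start from a global diffeomorphism with uncontrolled derivatives and improve it. The finiteness of the groups of homotopy spheres bounds the cost of each improvement.

For $F$ on $R^n$, $n\ne4$, Theorem 2 adds consistency of the Jacobians almost everywhere. Theorem 3 then gives convergence rates for the method of [2], with no assumption of semismoothness or of nonsingular generalized Jacobians.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, $B(x,t)$ for an open ball, $Q_t=(-t,t)^n$, and $A^t=\{x:\operatorname{dist}(x,A)<t\}$. Juxtaposition of maps denotes composition. An *embedding* is a continuous injection of an open set into $R^n$. A *smooth embedding* is in addition $C^\infty$ with nonsingular Jacobian. Diffeomorphisms are $C^\infty$ unless stated otherwise.

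## 2 Smooth Approximations

**Definition 1** A *scale* on an open set $\Omega\subset R^n$ is a 1-Lipschitz function $r:\Omega\to(0,\infty)$ such that $B(x,r(x))\subset\Omega$ for all $x$. For any positive function $r$, a map $h$ is *$(K,r)$-regular* at $x$ if

$$\|h'(x)\|\le K,\qquad \|h'(x)^{-1}\|\le K,\qquad r(x)\|h''(x)\|\le K.$$

When $r\equiv1$ we say *$K$-regular*.

**Assumption 1** $\Omega\subset R^n$ is open and $F:\Omega\to R^n$ satisfies (2) on $\Omega$.

**Assumption 2** Either $n\le3$, or $n\ge5$ and $F$ is isotopic to a diffeomorphism through homeomorphisms $\Omega\to F(\Omega)$.

We use three published results from topology. The first is the deformation theorem of Edwards and Kirby [16, Theorem 5.1], in the following form.

**(T1)** *For $s,\varepsilon>0$ there is $\eta>0$ with this property. Let $A\subset R^n$, and let $g$ be an embedding of $Q_4$ with $|g-\mathrm{id}|\le\eta$ and $g=\mathrm{id}$ on $A^s\cap Q_4$. Then there is a homeomorphism $u$ of $R^n$ such that $|u-\mathrm{id}|\le\varepsilon$, $u=g$ on $Q_3$, and $u=\mathrm{id}$ on $A$ and outside $Q_4$.*

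The number $\eta$ does not depend on $A$. Indeed, $A\cap Q_4$ may be replaced by the union of the closed grid cubes of diameter $s/2$ that meet it, and there are finitely many such unions.

For an embedding $u$ of $\Omega$, let $S_u$ be the smooth structure on $\Omega$ having $u$ as a chart. Let $Z$ be closed in $\Omega$. Two structures that are standard near $Z$ are *concordant rel $Z$* if they are the ends of a smooth structure on $\Omega\times[0,1]$ that is standard near $Z\times[0,1]$. An isotopy from $u$ to a diffeomorphism, stationary near $Z$, gives a concordance rel $Z$ between $S_u$ and the standard structure.

**(T2)** *Let $u,v$ be embeddings of $\Omega$ which are smooth embeddings near $Z$. Suppose that $n\le3$, or that $n\ge5$ and $S_u,S_v$ are concordant rel $Z$. For every continuous $e:\Omega\to(0,\infty)$ there is a homeomorphism $\psi$ of $\Omega$ such that $\psi=\mathrm{id}$ near $Z$, $|\psi-\mathrm{id}|\le e$, and $u\psi v^{-1}$ is a diffeomorphism. For $n\ge5$, $\psi$ can be taken isotopic to the identity.*

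For $n\ge5$ this is [17, Essay I, Theorem 4.1]. For $n\le3$ it is the relative approximation theorem of Moise and Munkres [9,10]; see also [18].

**(T3)** *Let $n\ge5$ and let $Z$ be a closed subpolyhedron of $\Omega$. The concordance classes rel $Z$ correspond bijectively to the homotopy classes of maps $(\Omega,Z)\to(\mathrm{Top}/O,*)$. The standard structure corresponds to the constant map, and the correspondence is compatible with forgetting $Z$. The space $\mathrm{Top}/O$ is simply connected, and all its homotopy groups are finite.*

See [17, Essay IV, §10, and Essay V, §5]. The finiteness rests on Kervaire and Milnor [19]. For $n\ge5$ we draw three consequences.

(a) If $\Omega$ is contractible, there is only one concordance class. By (T2), Assumption 2 then holds.

(b) If $\Omega=R^n$ and $R^n\setminus Z$ is bounded, there are finitely many classes rel $Z$, because $R^n$ is obtained from $Z$ by attaching finitely many cells.

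(c) Let $Z$ be a locally finite union of disjoint closed cubes. If a structure is standard near $Z$ and concordant to the standard one, then it is so rel $Z$. Indeed, on each cube a null-homotopy of the classifying map determines an element of $\pi_1(\mathrm{Top}/O)=0$. By homotopy extension it can therefore be made constant on $Z$.

In the first lemma it is essential that $\eta$ does not depend on $K$.

**Lemma 1** Let $n\ne4$, $L\ge1$ and $s,\varepsilon\in(0,1]$. There is $\eta>0$ such that for every $K$ there is $K'$ with the following property. Let $F$ be $L$-bi-Lipschitz on $Q_8$, let $h$ be a smooth embedding of $Q_8$ with $|h-F|\le\eta$, and let $A\subset Q_8$. Suppose that $h$ is $K$-regular on $A^s\cap Q_8$. Then there is a diffeomorphism $\phi$ of $R^n$ such that $|\phi-\mathrm{id}|\le\varepsilon$, $\phi=\mathrm{id}$ on $A$ and outside $Q_5$, and $h\phi$ is $K'$-regular on $Q_1$.

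**Proof** Put $\tau=s/10$. Let $\eta'\le1$ be given by (T1) for $\tau$ and $\varepsilon/3$, and put $\eta=\eta'/(4L)$. Suppose that for some $K$ no $K'$ exists. Choose data $(F_i,h_i,A_i)$ for which the conclusion fails with $K'=i$. After translations, $F_i(0)=0$.

Fix a grid of closed cubes of diameter $\tau$, and let $P_i$ be the union of those meeting $A_i\cap Q_5$. Passing to a subsequence, we may assume that $P_i=P$ for all $i$ and that $|F_i-F_j|\le\eta$ for all $i,j$. Each $h_i$ is $K$-regular on $P^{5\tau}\subset Q_6$. So we may also assume that the $h_i$ converge in $C^1$ on compact subsets of $P^{5\tau}$.

For $x\in Q_6$, the maps $z\mapsto h_i(z)-h_j(x)$ and $z\mapsto F_i(z)-F_i(x)$ differ by at most $3\eta<1/L$. The second has degree $\pm1$ on $Q_7$ and norm at least $1/L$ on $\partial Q_7$. Hence the first has a zero in $Q_7$. Thus $h_i^{-1}h_j$ is a smooth embedding of $Q_6$, and by (2),

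$$|h_i^{-1}h_j-\mathrm{id}|\le3L\eta. \tag{3}$$

For $x\in P^{4\tau}$ and $t\le\min\{\tau,1/(2K^2)\}$, the inverse function theorem gives $h_i(B(x,t))\supset B(h_i(x),t/(2K))$. Since $h_i$ is injective, $h_i^{-1}h_j\to\mathrm{id}$ uniformly on $P^{4\tau}$ as $i,j\to\infty$. By the chain rule the convergence holds in $C^1$, with bounded second derivatives.

Take a smooth function $\chi$ supported in $P^{4\tau}$ and equal to 1 on $P^{3\tau}$. After discarding finitely many terms and renumbering, the maps

$$c_i=\mathrm{id}+\chi\cdot(h_i^{-1}h_1-\mathrm{id})$$

satisfy $|c_i-\mathrm{id}|\le\min\{\tau,\eta\}$ and $\|c_i'-I\|\le1/2$, and $c_i''$ is bounded uniformly in $i$. In particular they are diffeomorphisms of $R^n$. On $Q_4$ put

$$g_i=h_i^{-1}h_1c_i^{-1}.$$

Then $g_i=\mathrm{id}$ on $P^{2\tau}\cap Q_4$, and $|g_i-\mathrm{id}|\le\eta'$ by (3). By (T1) there are homeomorphisms $u_i$ of $R^n$ with $|u_i-\mathrm{id}|\le\varepsilon/3$, equal to $g_i$ on $Q_3$, and equal to the identity on $P^\tau$ and outside $Q_4$.

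Each $u_i$ is a smooth embedding near the polyhedron

$$Z=\overline{Q_2}\cup P\cup(R^n\setminus Q_5).$$

If $n\ge5$, then by (b) infinitely many of the structures $S_{u_i}$ lie in one class rel $Z$. So for any $n\ne4$ there is a fixed $j$ such that (T2) applies to $u_i,u_j$ for infinitely many $i$. Taking $e\equiv\varepsilon/3$, we obtain diffeomorphisms

$$\phi_i=u_i\psi_iu_j^{-1}$$

with $|\phi_i-\mathrm{id}|\le\varepsilon$. They are the identity on $P$ and outside $Q_5$, and hence on $A_i$.

Since $u_j^{-1}(\overline{Q_1})\subset Q_2$, we have

$$h_i\phi_i=h_ig_iu_j^{-1}=h_1c_i^{-1}u_j^{-1}\quad\text{on }Q_1.$$

Here $u_j^{-1}$ is a fixed smooth embedding near $\overline{Q_1}$, and $h_1$ is a fixed smooth embedding near $\overline{Q_3}$. The maps $c_i^{-1}$ are regular with a common constant. So $h_i\phi_i$ is regular on $Q_1$ with a constant independent of $i$. This contradicts the choice of the data. ∎

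We now fix a covering. Given a scale $r$ on $\Omega$, put

$$\ell(x)=\frac{r(x)}{100\sqrt n},\qquad Q_t(x)=x+\ell(x)Q_t.$$

On $Q_8(x)$ the function $r$ lies between $0.92\,r(x)$ and $1.08\,r(x)$. Hence $\ell(x)\le1.2\,\ell(z)$ whenever $Q_8(x)$ meets $Q_8(z)$. Choose a maximal family of points $x_a$ for which the cubes $Q_{1/10}(x_a)$ are disjoint. Then the cubes $Q_{1/2}(x_a)$ cover $\Omega$.

By comparison of volumes, each $Q_8(x_a)$ meets fewer than $N=N(n)$ of the others. So the family is locally finite, and the indices can be given colours $1,\dots,N$ so that the cubes $Q_8(x_a)$ of one colour are disjoint. Put

$$t_j=1-\frac j{2N},\qquad s=\frac1{3N}.$$

For all $x\in\Omega$, all $a$, and $0\le j<N$,

$$z\in Q_{t_{j+1}}(x)\cap Q_8(x_a)\quad\Longrightarrow\quad B(z,s\ell(x_a))\subset Q_{t_j}(x). \tag{4}$$

To *rescale* a map on $Q_8(x_a)$ means to translate $x_a$ to 0 and divide lengths by $\ell(x_a)$, in both source and target. On this cube $\ell(x_a)\le r\le200\sqrt n\,\ell(x_a)$.

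**Lemma 2** Let $n\ne4$. There are $\eta_*>0$ and $C_0\ge2L$, depending only on $n$ and $L$, with the following property. Let Assumption 1 hold, let $r$ be a scale, and let $h$ be a smooth embedding of $\Omega$ with $|h-F|\le\eta_*r$. Let $X\subset\Omega$ be such that $h$ is $(2L,r)$-regular on $B(x,r(x))$ for every $x\in X$. Then there is a diffeomorphism $\phi$ of $\Omega$, equal to the identity on $X$, such that $|h\phi-F|\le r/2$ and $h\phi$ is $(C_0,r)$-regular on $\Omega$.

**Proof** We first choose tolerances, in decreasing order of $j$. Put $\eta_N=1/2$. Given $\eta_{j+1}$, put $\varepsilon_j=\eta_{j+1}/(2L)$, take $\eta$ from Lemma 1 for $L,s,\varepsilon_j$, and set

$$\eta_j=\min\{\eta_{j+1}/4,\ \eta/(200\sqrt n)\}.$$

Let $\eta_*=\eta_0$.

Let $X_j$ consist of $X$ and the points $x_a$ of colour at most $j$. Define the open sets

$$A_j=\bigcup_{x\in X_j}Q_{t_j}(x),\qquad A_j^-=\bigcup_{x\in X_j}Q_{t_{j+1}}(x).$$

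We construct smooth embeddings $h_j$ that satisfy $|h_j-F|\le\eta_jr$ and are $(K_j,r)$-regular on $A_j$, where $K_j$ depends only on $n$ and $L$. Start with $h_0=h$ and $K_0=2L$.

Given $h_j$, apply Lemma 1, after rescaling, on each $Q_8(x_a)$ of colour $j+1$, with $A=A_j^-\cap Q_8(x_a)$ and $K=K_j$. Its hypotheses hold by (4) and the choice of $\eta_j$. The resulting diffeomorphisms have disjoint, locally finite supports. They combine to a diffeomorphism $\phi_j$ of $\Omega$ which is the identity on $A_j^-$.

Put $h_{j+1}=h_j\phi_j$. This map is $(K_{j+1},r)$-regular on $A_{j+1}$, with $K_{j+1}=\max\{K_j,200\sqrt nK'\}$. Moreover,

$$|h_{j+1}(x)-F(x)|\le\eta_jr(\phi_j(x))+L|\phi_j(x)-x|\le(2\eta_j+L\varepsilon_j)r(x)\le\eta_{j+1}r(x).$$

Since $A_N=\Omega$, we may take $\phi=\phi_0\cdots\phi_{N-1}$ and $C_0=K_N$. ∎

The same induction gives a global form of (T1).

**Lemma 3** For $\varepsilon>0$ there is $\eta=\eta(n,\varepsilon)\in(0,1)$ with the following property. Let $r$ be a scale on $\Omega$, let $U\subset\Omega$ be open, and let $g$ be an embedding of $U$ with $|g-\mathrm{id}|\le\eta r$. Then there is a homeomorphism $u$ of $\Omega$ such that $|u-\mathrm{id}|\le\varepsilon r$, and $u(x)=g(x)$ whenever $B(x,r(x))\subset U$. It is joined to the identity by an isotopy that fixes $\Omega\setminus U$ and moves each $x$ by at most $2^Nr(x)$.

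**Proof** Put $\varepsilon_N=\min\{\varepsilon,1/2\}$. Given $\varepsilon_{j+1}$, take $\eta'$ from (T1) for $s$ and $\varepsilon_{j+1}/2$, and put $\varepsilon_j=\min\{\varepsilon_{j+1}/4,\eta'/(800\sqrt n)\}$. Let $\eta=\varepsilon_0$.

Keep only those indices $a$ for which $Q_8(x_a)\subset U$. Define $A_j$ and $A_j^-$ as above, with $X=\emptyset$. We construct homeomorphisms $u_j$ of $\Omega$ with $|u_j-\mathrm{id}|\le\varepsilon_jr$ and $u_j=g$ on $A_j$, starting from $u_0=\mathrm{id}$.

The embedding $u_j^{-1}g$ is the identity on $A_j$. Since $r$ is 1-Lipschitz, it moves $x$ by at most

$$\frac{\varepsilon_j+\eta}{1-\varepsilon_j}\,r(x)\le4\varepsilon_jr(x).$$

By (4), the rescaled (T1) applies on every retained cube of colour $j+1$. This gives a homeomorphism $v_j$ that equals $u_j^{-1}g$ on the corresponding cubes $Q_3(x_a)$, and is the identity on $A_j^-$ and outside the cubes $Q_4(x_a)$. Then $u_{j+1}=u_jv_j$ equals $g$ on $A_{j+1}$, and

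$$|u_{j+1}-\mathrm{id}|\le(2\varepsilon_j+\varepsilon_{j+1}/2)r\le\varepsilon_{j+1}r.$$

Take $u=u_N$. If $B(x,r(x))\subset U$ and $x\in Q_{1/2}(x_a)$, then $a$ was retained, so $u(x)=g(x)$. Finally, Alexander's isotopy in each cube joins $v_j$ to the identity and moves $x$ by at most $r(x)$. Composing these $N$ isotopies proves the last assertion. ∎

**Definition 2** Fix a locally finite decomposition of $\Omega$ into closed dyadic cubes with disjoint interiors. A nonempty set $E\subset\Omega$ is *admissible* if no point of $E$ has a dyadic rational coordinate, and the part $E_i$ of $E$ in each cube has the following properties: $E_i$ is compact, $F'$ exists on $E_i$ and is continuous there, and

$$F(z)=F(x)+F'(x)(z-x)+o(|z-x|)\quad\text{uniformly for }x\in E_i,\ z\in\Omega.$$

By the theorems of Rademacher, Lusin and Egorov, there are admissible sets whose complements in $\Omega$ have arbitrarily small measure. We write $\Delta(x)=\operatorname{dist}(x,E)$. If $r$ is a scale on $\Omega$, then $r_E=\min\{r,\Delta\}$ is a scale on the open set $\Omega\setminus E$.

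**Lemma 4** Let Assumptions 1 and 2 hold. Let $E$ be admissible, $r$ a scale, and $\gamma>0$. There is a $C^1$ diffeomorphism $h:\Omega\to F(\Omega)$, smooth on $\Omega\setminus E$, such that $|h-F|\le\gamma r_E$ on $\Omega$ and $h'=F'$ on $E$. Moreover, $h$ is $(2L,\Delta)$-regular on $V\setminus E$ for some open set $V\supset E$.

**Proof** Let $G_i$ be Whitney's $C^1$ extension [20] of $(F,F')$ from $E_i$. Outside $E_i$ it is a smooth combination, by a partition of unity, of first-order Taylor polynomials of $F$ at nearby points of $E_i$. At distance $t$ from $E_i$ these polynomials differ from $F$ by $o(t)$, and their derivatives differ from each other by $o(1)$. The first and second derivatives of the partition are $O(t^{-1})$ and $O(t^{-2})$. Hence

$$|G_i-F|=o(t),\qquad\|G_i''\|=o(1/t).$$

Also, $G_i$ is injective on the compact set $E_i$ and has nonsingular derivative there. It is therefore injective near $E_i$.

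Take $\eta$ from Lemma 3 for $\varepsilon=\gamma/(2L)$. Choose $\tau_i>0$ so small that $E_i^{2\tau_i}$ lies in the interior of its dyadic cube and the following hold on $U_i=E_i^{\tau_i}$:

- $\Delta\le r$ and $|G_i-F|\le\eta\Delta/L$;
- $G_i$ is injective, and is $(2L,\Delta)$-regular outside $E_i$.

Write $G=G_i$ on $U_i$, and put $U=\bigcup_i U_i\setminus E$. For $x\in U$, invariance of domain and (2) give $F(B(x,\Delta(x)))\supset B(F(x),\Delta(x)/L)$. So $g=F^{-1}G$ is an embedding of $U$ with $|g-\mathrm{id}|\le\eta r_E$.

Apply Lemma 3 on $\Omega\setminus E$ with the scale $r_E$. The resulting homeomorphism $u$ and its isotopy extend by the identity to $E$. Thus $F_1=Fu$ is isotopic to $F$, satisfies $|F_1-F|\le\gamma r_E/2$, and equals $G$ on each $E_i^{\tau_i/2}$.

Cover $E_i$ by the dyadic cubes of a fine generation that meet it. Since $E_i$ is compact and misses their boundaries, we can shrink them slightly. We obtain finitely many disjoint closed cubes in $E_i^{\tau_i/2}$ whose interiors cover $E_i$. Let $Z$ be the union of these cubes over all $i$.

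In each cube of $Z$, mollify $G$ near $E$, using a cutoff. This gives a smooth map $\widetilde G$, as close to $G$ in $C^1$ as we wish, which equals $G$ near the boundary of the cube. Then $\nu=G^{-1}\widetilde G$, extended by the identity, is a homeomorphism supported in $Z$. By Alexander's isotopy it is isotopic to the identity. Hence $F_1\nu$ is isotopic to $F$, and it is a smooth embedding near $Z$.

If $n\ge5$, Assumption 2 and (c) show that $S_{F_1\nu}$ is concordant rel $Z$ to the standard structure. So in all cases (T2) gives a homeomorphism $\psi$, equal to the identity near $Z$, such that $F_1\nu\psi$ is a diffeomorphism. The function $r_E$ is positive and continuous on $\Omega\setminus\operatorname{int}Z$, so we can also require $|F_1\psi-F_1|\le\gamma r_E/2$.

The homeomorphism $h=F_1\psi$ equals $G$ near $Z$ and equals $F_1\nu\psi$ outside $Z$. It has all the stated properties, with $V=\operatorname{int}Z$. ∎

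**Theorem 1** For $n\ne4$ and $L\ge1$ there is a constant $C=C(n,L)$ with the following property. Suppose that Assumptions 1 and 2 hold; for $n\ne4$ the latter is automatic if $n\le3$ or $\Omega$ is contractible. Let $r$ be a scale, $\varepsilon>0$ and $1\le p<\infty$. Then each of (i), (ii), (iii) below is satisfied by some $C^1$ diffeomorphism $f:\Omega\to F(\Omega)$ with

$$|f-F|\le r,\qquad\|f'\|\le C,\qquad\|(f')^{-1}\|\le C\quad\text{on }\Omega.$$

(i) $f$ is smooth and $\|f''\|\le C/r$.

(ii) $f=F$ and $f'=F'$ outside a set of measure less than $\varepsilon$.

(iii) $f$ is smooth and

$$\|f-F\|_{W^{1,p}(\Omega)}+\|f^{-1}-F^{-1}\|_{W^{1,p}(F(\Omega))}<\varepsilon.$$

**Proof** (i) By (T2) there is a diffeomorphism $h=F\psi$ with $|h-F|\le\eta_*r$. Apply Lemma 2 with $X=\emptyset$.

(ii) Choose an admissible $E$ whose complement has measure less than $\varepsilon$. Take $h$ and $V$ from Lemma 4 with $\gamma=\eta_*$. Apply Lemma 2 on $\Omega\setminus E$, with the scale $r_E$ and

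$$X=\{x\in\Omega\setminus E: B(x,r_E(x))\subset V\}.$$

The set $X\cup E$ is a neighbourhood of $E$. So $\phi$ extends by the identity to a diffeomorphism of $\Omega$, and $f=h\phi$ agrees with $h$ near $E$. This proves (ii), with the bounds $r/2$ and $C_0$.

(iii) We may assume $r\le1$. Take $f$ from (ii), with an exceptional set of measure less than $\varepsilon'$. The difference $f-F$ and its derivative are bounded by $C_0+L$ and vanish on $E$. The same bound holds for $f^{-1}-F^{-1}$ and its derivative. These vanish on $F(E)$, whose complement in $F(\Omega)$ has measure at most $L^n\varepsilon'$. Since $C_0$ does not depend on $\varepsilon'$, both Sobolev norms tend to zero with $\varepsilon'$.

Smooth diffeomorphisms are dense among $C^1$ diffeomorphisms in the strong $C^1$ topology, and inversion is continuous in that topology [21, Chapter 2]. A sufficiently close smooth approximation of $f$ therefore satisfies (iii), with the bounds $r$ and $2C_0$. ∎

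For a Newton method we need the bound in (i) and the convergence of derivatives in a single family.

**Theorem 2** Let $n\ne4$. A map $F:R^n\to R^n$ is bi-Lipschitz if and only if there are a constant $C$ and smooth maps $f_\beta$, $\beta>0$, such that on $R^n$

$$|f_\beta-F|\le\beta,\qquad\|f_\beta'\|\le C,\qquad\|(f_\beta')^{-1}\|\le C,\qquad\|f_\beta''\|\le C/\beta. \tag{5}$$

If $F$ is $L$-bi-Lipschitz, one can take $C=C(n,L)$ and also arrange that, for almost every $x$ and every $M>0$,

$$\lim_{\beta\to0}\ \sup_{|z-x|\le M\beta}\|f_\beta'(z)-F'(x)\|=0. \tag{6}$$

**Proof** If (5) holds, Hadamard's global inverse function theorem shows that each $f_\beta$ is a $C$-bi-Lipschitz diffeomorphism. So the limit $F$ is $C$-bi-Lipschitz. Conversely, (5) follows from Theorem 1(i) with $r\equiv\beta$.

To obtain (6), we prove the following claim. Let $E$ be compact and admissible, and let $m\ge2$. Then for all small $\beta$ there is a smooth $f$ satisfying (5), with $C=C(n,L)$, such that

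$$\|f'(z)-F'(x)\|\le1/m\quad\text{for }x\in E,\ |z-x|\le m\beta. \tag{7}$$

Put $\varepsilon=\eta_*/(32mL)$, and take $\eta$ from Lemma 3. Take $h$ from Lemma 4 with $r\equiv1$ and

$$\gamma=\min\{\eta/(4L),\ \eta_*/(64m)\}.$$

This map does not depend on $\beta$. The homeomorphism $g=h^{-1}F$ of $R^n\setminus E$ satisfies $|g(x)-x|\le L\gamma\Delta(g(x))$. Hence $|g-\mathrm{id}|\le2L\gamma\Delta\le\eta\Delta/2$.

Apply Lemma 3 on $R^n\setminus E$, with the scale $\Delta/2$ and $U=\{\Delta>4m\beta\}$. It gives $u$ such that $hu=F$ where $\Delta\ge8m\beta$. Elsewhere,

$$|hu-F|\le(2\gamma+L\varepsilon)\Delta\le\tfrac12\eta_*\min\{\beta,\Delta\}.$$

The isotopy from $u$ to the identity is stationary near $Z=\{0<\Delta\le3m\beta\}$. So (T2) gives a diffeomorphism $h_1=hu\psi$ of $R^n\setminus E$ onto $R^n\setminus F(E)$, with $h_1=h$ near $Z$ and $|h_1-F|\le\eta_*\min\{\beta,\Delta\}$.

For small $\beta$ we have $Z\subset V$. Then Lemma 2 applies to $h_1$, with the scale $\min\{\beta,\Delta\}$ and $X=\{0<\Delta\le2m\beta\}$. After extension to $E$ we obtain a $C^1$ map $h_2$ on $R^n$ such that

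- $h_2=h$ where $\Delta\le2m\beta$;
- $|h_2-F|\le\beta/2$, $\|h_2'\|\le C_0$ and $\|(h_2')^{-1}\|\le C_0$ everywhere;
- $\|h_2''\|\le C_0/\beta$ where $\Delta\ge\beta$.

Let $f$ be the convolution of $h_2$ with a standard mollifier of radius $\beta/(2C_0^2)$. On the ball of this radius about any point $z$, the matrix $h_2'$ differs from $h_2'(z)$ by at most $1/(2C_0)$. If $\Delta(z)\ge2\beta$, this follows from the bound on $h_2''$. Otherwise it follows, for small $\beta$, from the uniform continuity of $h'$ near $E$.

Therefore $\|(f')^{-1}\|\le2C_0$. The other bounds in (5) are the usual estimates for mollification of a $C_0$-Lipschitz map. Finally, for $x,z$ as in (7), $f'(z)$ is an average of $h'$ over points within $(m+1)\beta$ of $x$. Since $h'(x)=F'(x)$, (7) holds for small $\beta$. This proves the claim.

Now choose compact admissible sets $E_m$ such that $B(0,m)\setminus E_m$ has measure less than $2^{-m}$. Choose $\beta_m\downarrow0$ so that the claim for $E_m$ and $m$ holds when $\beta\le\beta_m$. Use it to define $f_\beta$ for $\beta_{m+1}<\beta\le\beta_m$, and use Theorem 1(i) for $\beta>\beta_2$. By the Borel–Cantelli lemma, almost every $x$ belongs to all but finitely many $E_m$. At such a point (7) implies (6). ∎

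## 3 Method and Global Convergence

Let $F$ be $L$-bi-Lipschitz on $R^n$, $n\ne4$. Fix one family $f_\beta$ satisfying (5) and (6), to be used for all right-hand sides $y$. Write $H=F-y$, and let $\lfloor t\rfloor_2$ be the largest integer power of 2 not exceeding $t$. The following is the method of [2], with its decompositions chosen from this family.

**The successive approximation method with the family $f_\beta$**

Choose $\rho,\alpha,\delta\in(0,1)$, $0<\sigma<1-\alpha$, and $x_0$ with $H(x_0)\ne0$. Put $b_0=\lfloor\alpha|H(x_0)|/4\rfloor_2$. For $k\ge0$, with $H_k=f_{b_k}-y$:

1. Find $d_k$ from $H(x_k)+H_k'(x_k)d_k=0$.

2. Put $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k$ is the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with
$$\tfrac12|H_k(x_k+\lambda d_k)|^2-\tfrac12|H_k(x_k)|^2\le-\sigma\lambda|H(x_k)|^2.$$

3. Stop if $H(x_{k+1})=0$. If $|H(x_{k+1})-H_k(x_{k+1})|<\alpha|H(x_{k+1})|$, keep $b_{k+1}=b_k$. Otherwise put
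$$b_{k+1}=\left\lfloor\min\{\delta b_k,\ \tfrac\alpha2|H(x_{k+1})|\}\right\rfloor_2.$$

**Theorem 3** Let $n\ne4$, let $F$ be $L$-bi-Lipschitz on $R^n$, and let $f_\beta$ be the family of Theorem 2. Then the method is well defined. There are $M>0$ and $q\in(0,1)$, depending only on $n,L,\rho,\alpha,\delta,\sigma$, such that for every $y$ and every $x_0$,

$$|F(x_k)-y|\le Mq^k|F(x_0)-y|. \tag{8}$$

If also $\alpha+\sigma<1/2$, then for almost every $y$ and every $x_0$ the method either stops at $x^*=F^{-1}(y)$ or converges to it Q-superlinearly.

**Proof** The constants $M_i$ below depend only on the listed parameters. By construction, $|H(x_k)-H_k(x_k)|\le\alpha|H(x_k)|$ for every $k$. Hence

$$(1-\alpha)|H(x_k)|\le|H_k(x_k)|\le(1+\alpha)|H(x_k)|,\qquad H_k(x_k)^TH(x_k)\ge(1-\alpha)|H(x_k)|^2. \tag{9}$$

By (5) and (9), steps 1 and 2 can be carried out.

Call a maximal run of indices with the same $b_k$ a *stage*. The last stage may be infinite. When step 3 changes $b_k$, we have $\alpha|H(x_{k+1})|\le b_k$. Therefore $|H(x_l)|\le8b_l/(\alpha\delta)$ at the first index $l$ of any stage. Since $|H_k(x_k)|$ decreases during a stage, (9) gives, for all $k$,

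$$|H(x_k)|\le M_1b_k,\qquad M_1=\frac{8(1+\alpha)}{\alpha\delta(1-\alpha)}. \tag{10}$$

By (5), (10) and Taylor's formula,

$$|H_k(x_k+\lambda d_k)-H_k(x_k)+\lambda H(x_k)|\le\tfrac12C^3M_1\lambda^2|H(x_k)|.$$

Together with (9), this shows that for $\lambda\le1$ the left side in step 2 is at most

$$\bigl(-(1-\alpha)\lambda+M_2\lambda^2\bigr)|H(x_k)|^2.$$

So $\lambda_k\ge\min\{1,\rho(1-\alpha-\sigma)/M_2\}$. By (9) there is then a constant $q_0\in(0,1)$ with $|H_k(x_{k+1})|\le q_0|H_k(x_k)|$. Thus, in a stage beginning at $l$,

$$|H(x_k)|\le M_1q_0^{k-l}b_l. \tag{11}$$

Suppose that the next stage begins at $l+m$. Since $|H(x_{k+1})|\le(1+LC)|H(x_k)|$, step 3 and (11) give

$$b_{l+m}\le\min\{\delta,M_3q_0^m\}\,b_l.$$

Choose $q\in[q_0,1)$ such that $\min\{\delta,M_3q_0^m\}\le q^m$ for all $m\ge1$. Then $b_l\le q^lb_0$ at the start of every stage, and (11) gives (8).

For the second assertion, consider the points $x^*$ at which $F$ is differentiable, (6) holds, and $f_b'(x^*)=F'(x^*)$ for every $b\in\{2^j:j\in\mathbb Z\}$ with $f_b(x^*)=F(x^*)$. Two Lipschitz maps have equal derivatives almost everywhere on their coincidence set. So these points have full measure, and so do their images under $F$. Let $y=F(x^*)$ for such a point, and suppose that the method does not stop. By (2) and (8), $x_k\to x^*$.

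We claim that

$$\sup_{0\le t\le1}\|H_k'(x_k+td_k)-F'(x^*)\|\to0. \tag{12}$$

If $b_k\to0$, this follows from (6), because (10) gives $|x_k+td_k-x^*|\le(L+C)M_1b_k$. Otherwise $b_k$ is eventually a constant $b$. The test in step 3 then gives $f_b(x^*)=F(x^*)$ in the limit. Hence $f_b'(x^*)=F'(x^*)$, and (12) follows by continuity.

Put $e_k=H(x_k)-H_k(x_k)$. By (12), $H_k(x_k+d_k)=-e_k+o(|H(x_k)|)$. For $\lambda=1$ the left side in step 2 is therefore

$$-\tfrac12|H(x_k)|^2+H(x_k)^Te_k+o(|H(x_k)|^2)\le-\bigl(\tfrac12-\alpha-o(1)\bigr)|H(x_k)|^2.$$

Since $\sigma<1/2-\alpha$, the unit step is eventually accepted. Finally, (12) and differentiability at $x^*$ give $d_k=-(x_k-x^*)+o(|x_k-x^*|)$. This is Q-superlinear convergence. ∎

## 4 Some Discussions

For $n\ge5$, Assumption 2 is necessary in Theorem 1. Every positive continuous function on $\Omega$ dominates a scale. So the conclusion makes $F^{-1}f$ as close to the identity as we wish in the fine topology, and a sufficiently close homeomorphism is isotopic to the identity [16]. Thus, for $n\ne4$, a bi-Lipschitz map that can be finely approximated by diffeomorphisms at all can also be approximated with bounded condition numbers and convergent derivatives.

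We have not settled the approximation problem for $n=4$, where (T2) and (T3) are not available. For solving (1), one extra variable removes the restriction. The map $(x,t)\mapsto(F(x),t)$ is $L$-bi-Lipschitz on $R^5$, so (8) applies to it with right-hand side $(y,0)$.

The constant $C(n,L)$ comes from a compactness argument, whereas the planar constants in [6] are explicit. Theorem 3 bounds the number of linear systems and says nothing about the cost of producing $f_\beta$. It remains open whether $C(n,L)$ can be taken polynomial in $L$ for fixed $n\ge3$.

## References

1. Qi L, Chen X. A globally convergent successive approximation method for severely nonsmooth equations. SIAM J Control Optim, 1995, 33: 402–418.
2. Xu D, Sun D. A modification of a successive approximation method for nonsmooth equations. Journal of Qufu Normal University, 1994, 20(3).
3. Chen X, Qi L, Sun D. Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. Math Comp, 1998, 67: 519–540.
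4. Klatte D, Kummer B. Nonsmooth Equations in Optimization. Kluwer, 2002.
5. Ball J M. Singularities and computation of minimizers for variational problems. In: Foundations of Computational Mathematics. Cambridge University Press, 2001, 1–20.
6. Daneri S, Pratelli A. Smooth approximation of bi-Lipschitz orientation-preserving homeomorphisms. Ann Inst H Poincaré Anal Non Linéaire, 2014, 31: 567–589.
7. Iwaniec T, Kovalev L V, Onninen J. Diffeomorphic approximation of Sobolev homeomorphisms. Arch Ration Mech Anal, 2011, 201: 1047–1067.
8. Campbell D, D'Onofrio L, Vítek T. Diffeomorphic approximation of piecewise affine homeomorphisms. Preprint, 2025.
9. Moise E E. Geometric Topology in Dimensions 2 and 3. Springer, 1977.
10. Munkres J. Obstructions to the smoothing of piecewise-differentiable homeomorphisms. Ann of Math, 1960, 72: 521–554.
11. Connell E H. Approximating stable homeomorphisms by piecewise linear ones. Ann of Math, 1963, 78: 326–338.
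12. Väisälä J. Piecewise linear approximation of lipeomorphisms. Ann Acad Sci Fenn Ser A I Math, 1977, 3: 377–383.
13. Kiikka M. Diffeomorphic approximation of quasiconformal and quasisymmetric homeomorphisms. Ann Acad Sci Fenn Ser A I Math, 1983, 8: 251–256.
14. Tukia P, Väisälä J. Lipschitz approximation and quasiconformal extension. Ann Acad Sci Fenn Ser A I Math, 1981, 6: 303–342.
15. Attie O. A surgery theory for manifolds of bounded geometry. Preprint, arXiv:math/0312017.
16. Edwards R D, Kirby R C. Deformations of spaces of imbeddings. Ann of Math, 1971, 93: 63–88.
17. Kirby R C, Siebenmann L C. Foundational Essays on Topological Manifolds, Smoothings, and Triangulations. Princeton University Press, 1977.
18. Hamilton A J S. The triangulation of 3-manifolds. Quart J Math Oxford, 1976, 27: 63–70.
19. Kervaire M A, Milnor J W. Groups of homotopy spheres: I. Ann of Math, 1963, 77: 504–537.
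20. Whitney H. Analytic extensions of differentiable functions defined in closed sets. Trans Amer Math Soc, 1934, 36: 63–89.
21. Hirsch M W. Differential Topology. Springer, 1976.
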